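# On When Reshuffling Prevents Divergence in Deep Networks with Batch Normalization

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine the training curve of shuffling SGD in wide networks of any depth that have batch normalization (BN) in every layer, on high-dimensional data with noisy labels. Under both Single Shuffle (SS) and Random Reshuffle (RR), the full-batch training risk follows an explicit curve. The shuffling scheme enters through two numbers: the rate at which examples are memorized, and the fraction of that memory which survives the switch to full-batch statistics. For linear networks with $L$ BN layers and batch size $B$, we find that *RR only delays divergence*. It follows the same diverging curve as SS, slowed down by a factor asymptotic to $B/3$, and its risk reaches $\Omega(B)$. Both schemes diverge at a speed proportional to $L$. For ReLU networks the two schemes differ in kind. The risk decays under RR at every depth $2\le L=o(B)$, whereas under SS it first slows down and then diverges at the critical depth $\log B/\log\frac{\pi}{\pi-1}+O(1)$. The results hold in the kernel regime, with polynomial width and polynomially many steps.

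## 1 Introduction

A network with batch normalization (Ioffe and Szegedy, 2015) is trained with mini-batch statistics and deployed with the statistics of the whole dataset. What it learns therefore depends on how the mini-batches are formed. The two usual choices are single shuffle (SS), which keeps one random partition of the data, and random reshuffle (RR), which draws a new partition in each epoch.

Wu, Yun and Sra (2023) discovered that this choice can decide whether training succeeds. They tracked the *GD risk*, the training risk evaluated with full-batch statistics, and made three observations:

1. In deep linear+BN networks, the GD risk diverged under SS and did not diverge under RR.
2. Adding layers made the divergence faster.
3. In ReLU networks, both schemes converged, but SS was slower.

Their theorems concern a single BN layer applied to fixed inputs. For that model they prove that SS can diverge and that RR does not. The divergence in their experiments, however, arose only when BN acted on hidden layers. They left open this case and the role of depth.

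We give a theory for such networks. It reproduces the three observations, and shows that the first and the third hold only within limits of time and depth.

### 1.1 Summary of our contributions

In high dimension, a wide network quickly fits a linear classifier and then slowly memorizes the residuals. With BN, the memory of an example is stored in features that depend on its batch. SS shows the network the same batch again, so all of this memory is recalled. RR recalls only the part that depends on the example alone. The deployed network recalls a third amount.

- In Section 3 we prove that the GD risk after $k$ epochs is close to $\mathcal R_{\alpha,\rho}(\kappa\eta k)$, for an explicit family of curves (Theorem 3.2). The curve decays or diverges according to whether $\rho/\alpha$ is above or below an explicit threshold. When $\rho/\alpha$ is small, the risk reaches height $\Omega(\alpha B)$ (Theorem 3.3).
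- In Section 4 we compute the constants for linear networks (Theorem 4.1) and ReLU networks (Theorem 4.2). For large $B$ we get $\alpha\to1$ and the values below, where $L_*=\lceil\log B/\log\frac\pi{\pi-1}\rceil$.

| Network | SS | RR |
|---|---|---|
| Linear | $\rho=0$, $\kappa\sim L/(2B)$: diverges | $\rho=0$, $\kappa\sim3L/(2B^2)$: diverges |
| ReLU, $L\le L_*-O(1)$ | $\rho$ near 1: decays, more slowly near $L_*$ | $\rho\ge1-o(1)$: decays |
| ReLU, $L\ge L_*+O(1)$ | $\rho$ near 0: diverges | $\rho\ge1-o(1)$: decays |

Here *divergence* means that the limit curve grows like the logarithm of time. In each diverging case of the table, we also prove that the actual risk climbs from $\log 2$ to $\Omega(B)$. We do not claim an infinite limit at fixed $B$. All layers are trained, but the hidden weights move little at the widths we consider.

### 1.2 Related work

**Interplay between BN and optimization.** The closest work is Wu, Yun and Sra (2023). Their guarantee for RR rests on single-class batches, which have probability about $2^{1-B}$. It is consistent with our results, which describe what happens before such batches matter. Cao et al. (2023) and Gao et al. (2026) study implicit bias and loss spikes in normalized linear models under gradient descent, where no shuffling is involved.

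**Training mode and inference mode.** Wu and Johnson (2021) document the gap between the two modes and the leakage of information within batches. Summers and Dinneen (2020) point out that an example affects its own statistics only during training. This effect is what makes RR diverge in our linear networks. Doan, Gu and Alouani (2026) study how BN speeds up the memorization of outliers.

**Wide BN networks.** Yang et al. (2019) derive the covariance recursion of random BN networks and analyze it by permutation symmetry. They show that different batches decorrelate with depth, and they find the constants $\frac{\pi}{\pi-1}$ and $\frac{\pi}{2(\pi-1)}$ for ReLU. Yang (2020) gives the tangent kernel. We start from this recursion. The new ingredients are its reduction to scalar maps for batches that share one example, the comparison with the deployed network, and the solution of the training dynamics.

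**Kernels and implicit bias.** El Karoui (2010) showed that an ordinary kernel matrix in high dimension is close to a linear kernel plus a multiple of the identity; see Bartlett, Montanari and Rakhlin (2021) for the consequences. We prove a version for batch-dependent kernels, in which three different multiples appear. We also use lazy training (Jacot, Gabriel and Hongler, 2018; Chizat, Oyallon and Bach, 2019), and adapt margin and comparator arguments from Soudry et al. (2018), Ji and Telgarsky (2019) and Lyu and Li (2020).

## 2 Problem setup

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_2$ for the spectral norm and $\|\cdot\|_F$ for the Frobenius norm.

**Data.** The matrix $X\in\mathbb R^{d\times n}$ has columns $x_i$, with labels $y_i\in\{\pm1\}$.

**Assumption 1 (Noisy labels).** The examples are i.i.d., $x$ is uniform on $\{\pm1\}^d$, and $\mathbb P(y=1\mid x)=p(x_{1:s})$. The function $p:\{\pm1\}^s\to(0,1)$ is fixed and satisfies $p(-\xi)=1-p(\xi)$. The signed signal $\zeta=y\,x_{1:s}$ has $\mathbb E\zeta\ne0$.

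Note that $\zeta$ has full support on $\{\pm1\}^s$. An example is $y=x_1$ with the label flipped with a probability in $(0,1/2)$.

**Prediction model.** The map $\mathsf{BN}$ subtracts from each row its mean and divides it by $\sqrt{\text{variance}+\epsilon}$. On a batch $S\subseteq[n]$, the network computes
$$H_0=X_S,\qquad H_l=\sigma_l\big(\Gamma_l\,\mathsf{BN}(A_lH_{l-1})\big)\quad(1\le l\le L),\qquad f(X_S;\Theta)=WH_L .$$
Every hidden layer has width $h$, and the $\Gamma_l$ are diagonal. The last activation $\sigma_L$ is the identity. For $l<L$ we take $\sigma_l(t)=\max\{t,\beta t\}$ with $\beta\in[0,1]$. The choice $\beta=1$ gives the deep linear+BN networks of Wu, Yun and Sra, and $\beta=0$ gives ReLU networks. We initialize $W=0$ and $\Gamma_l=I$, and give $A_l$ independent $N(0,1/\text{fan-in})$ entries.

**Loss functions.** Let $\ell(t)=\log(1+e^{-t})$. The GD risk is
$$\mathcal L_{\rm GD}(\Theta)=\frac1n\sum_{i=1}^n\ell\big(y_if(X;\Theta)_i\big).$$

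**Optimization methods.** Epoch $k\ge0$ uses a uniformly random ordered partition $\pi_k$ of $[n]$ into batches of size $B$. The $\pi_k$ are equal under SS and independent under RR. For each batch, all parameters take a gradient step of size $\eta/h$ on the summed loss of that batch. We write $\Theta^k$ for the parameters at the start of epoch $k$. The *training-mode risk* $\mathcal L_k$ is the average of the $n$ losses recorded during that epoch.

**Assumption 2 (Regime).** The quantities $B,L,\beta,p$ are fixed and $d\to\infty$, with $n/d\to\infty$ and $n=d^{1+o(1)}$. Moreover $\eta=d^{-\gamma}$, $\epsilon=d^{-\gamma_1}$ and $h\ge d^{\gamma_2}$. Here $\gamma>0$ is arbitrary, and $\gamma_1,\gamma_2$ are large constants, depending only on $L$ and $\gamma$, that are chosen in Lemma B.1.

"With high probability" (w.h.p.) means with probability tending to one as $d\to\infty$.

## 3 Main results: a limit curve for the GD risk

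### 3.1 Framework: memory rate and transfer ratio

In this subsection $\epsilon=0$. Put $\theta=1-1/B$ and $P=I-\mathbf 1\mathbf 1^\top/B$, and let $z$ be a standard Gaussian vector on $\mathbf 1^\perp\subset\mathbb R^B$. One neuron acts on a batch through
$$\phi_l(z)=\nu_l^{-1/2}P\sigma_l(\mathsf{BN}(z)).$$
By permutation symmetry $\mathbb E\phi_l=0$, and we can choose $\nu_l$ so that $\mathbb E\phi_l\phi_l^\top=P$. In particular $\nu_L=1/\theta$.

The unit vector $\omega=Pe_1/\sqrt\theta$ is the direction that belongs to the first example. We compare two functions of a standard Gaussian scalar $t$:
$$\psi_l(t)=\mathbb E\big[\langle\omega,\phi_l(z)\rangle\ \big|\ \langle\omega,z\rangle=t\big],\qquad \hat\sigma_l(t)=\frac{\sigma_l(t)-\mathbb E\sigma_l}{\sqrt{\operatorname{Var}\sigma_l}}.$$
The first is the activation of an example averaged over the rest of its batch. The second is its activation in the deployed network. Both have mean zero and $L^2$ norm at most one.

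Let $c_{l,j}$ and $\hat c_{l,j}$ be their coefficients in the orthonormal Hermite basis. We have $\hat c_{l,1}>0$ and $c_{l,1}=\mathbb E\langle\phi_l(z),z\rangle/(B-1)>0$. Define
$$F_l(x)=\sum_{j\ge1}c_{l,j}^2x^j,\qquad a=\prod_lc_{l,1}^2,\qquad q=F_L\circ\dots\circ F_1(\theta),$$
$$F_l^\times(x)=\sum_{j\ge1}c_{l,j}\hat c_{l,j}x^j,\qquad a^\times=\prod_lc_{l,1}\hat c_{l,1},\qquad q^\times=F_L^\times\circ\dots\circ F_1^\times(\sqrt\theta).$$
The three amounts of recall described in Section 1.1 are
$$\kappa_{\rm SS}=\frac{1-a}{\theta},\qquad\kappa_{\rm RR}=\frac{q-\theta a}{\theta^2},\qquad\kappa^\times=\frac{q^\times-\sqrt\theta\,a^\times}{\theta}.$$
The series $F_L\circ\dots\circ F_1$ has nonnegative coefficients with sum at most one. It is not linear, because $\psi_L$ is bounded. Hence $0<\kappa_{\rm RR}\le1-a<\kappa_{\rm SS}$.

The *memory rate* $\kappa$ is $\kappa_{\rm SS}$ or $\kappa_{\rm RR}$, according to the scheme. The *transfer ratio* $\rho$, the linear gain $\alpha$ and the rescaled time $\tau_k$ are
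$$\rho=\kappa^\times/\kappa,\qquad\alpha=\sqrt\theta\,a^\times/a>0,\qquad\tau_k=\kappa\eta k.$$

### 3.2 The limit curve

The limit is described by a linear classifier $w_\tau\in\mathbb R^s$ and a memorized margin $u_\tau:\{\pm1\}^s\to\mathbb R$. They solve
$$w_\tau=\arg\min_w\mathbb E\,\ell\big(\langle w,\zeta\rangle+u_\tau(\zeta)\big),\qquad\partial_\tau u_\tau(\zeta)=\big|\ell'\big(\langle w_\tau,\zeta\rangle+u_\tau(\zeta)\big)\big|,\qquad u_0=0.\tag{3.1}$$
This system depends only on $p$. Set
$$\mathcal R_{\alpha,\rho}(\tau)=\mathbb E\,\ell\big(\alpha\langle w_\tau,\zeta\rangle+\rho\,u_\tau(\zeta)\big).$$
Its long-time behavior is governed by a soft-margin classifier. Let
$$w^*=\arg\min_w\mathbb E(1-\langle w,\zeta\rangle)_+^2,\qquad u^*(\zeta)=(1-\langle w^*,\zeta\rangle)_+,\qquad M=\|w^*\|_1.$$

**Proposition 3.1 (Phase transition).** *The system (3.1) has a unique global solution, and $M>0$.*

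*(a) $\mathcal R_{1,1}(\tau)=\Theta(1/(1+\tau))$, and $|w_\tau|+\max u_\tau=O(\log(2+\tau))$.*

*(b) $(w_\tau,u_\tau)/\log\tau\to(w^*,u^*)$.*

*(c) Let $\alpha>0$, $\rho\le\alpha$ and $e=\rho(1+M)-\alpha M$. As $\tau\to\infty$,*
$$\mathcal R_{\alpha,\rho}(\tau)=\Theta(\log\tau)\ \text{ if }\ \frac\rho\alpha<\frac M{1+M},\qquad \mathcal R_{\alpha,\rho}(\tau)=\tau^{-e+o(1)}\ \text{ if }\ \frac\rho\alpha>\frac M{1+M}.$$

The proof is in Appendix C. For $\rho\ge\alpha$ we have $\mathcal R_{\alpha,\rho}\le\mathcal R_{\alpha,\alpha}$, since $u_\tau\ge0$.

### 3.3 Shuffling SGD follows the limit curve

**Theorem 3.2 (Limit curve).** *There are $c>0$ and $B_0$, depending only on $p$, with the following property. Let Assumptions 1 and 2 hold with $B\ge B_0$, any depth $L$ and any $\beta$, and run SS or RR. Then w.h.p., for all epochs with $1\le\tau_k\le B^c$,*
$$\big|\mathcal L_k-\mathcal R_{1,1}(\tau_k)\big|\le B^{-1/3},\qquad\big|\mathcal L_{\rm GD}(\Theta^k)-\mathcal R_{\alpha,\rho}(\tau_k)\big|\le(\alpha+|\rho|)B^{-1/3}.$$

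The training-mode risk thus decays like $1/\tau$ for every architecture and both schemes, even while the GD risk diverges. When $\rho/\alpha$ is small, the growth continues over an exponentially longer horizon.

**Theorem 3.3 (Height of the divergence).** *There are $c>0$ and $T_0$, depending only on $p$, with the following property. In the setting of Theorem 3.2, suppose that $|\rho|\le c\alpha$ and $T_0\le T\le e^{cB}$. Then w.h.p.*
$$\max_{k:\ \tau_k\le T}\mathcal L_{\rm GD}(\Theta^k)\ge c\,\alpha\log T .$$

The proofs have three steps. First, we show that the kernel between two epochs is a part of rank at most $d+1$ plus $\kappa$ times a product of centering projections (Appendix A). Second, we deduce that SGD is a logistic regression with fast linear weights and one slow variable per example (Appendix B). Third, we compare this system with (3.1), using constants that do not depend on the architecture (Appendix D).

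## 4 Main applications: when reshuffling prevents divergence

The asymptotic notation in this section refers to $B\to\infty$, taken after $d\to\infty$. The proofs are in Appendix E.

### 4.1 Linear networks: RR only delays divergence

**Theorem 4.1.** *Let $\beta=1$ and $1\le L=o(B)$. Then $\alpha\to1$, $\rho_{\rm SS}=\rho_{\rm RR}=0$, and*
$$\kappa_{\rm SS}=(1+o(1))\frac L{2B},\qquad\kappa_{\rm RR}=(1+o(1))\frac{3L}{2B^2}.$$
*Consequently, for each $\tau>1$, the GD risks of SS after $\lfloor 2B\tau/(L\eta)\rfloor$ epochs and of RR after $\lfloor 2B^2\tau/(3L\eta)\rfloor$ epochs converge in probability to the same value $\mathcal R_{1,0}(\tau)$. This value is $\Theta(\log\tau)$ for large $\tau$. Under both schemes, the GD risk reaches $\Omega(B)$ w.h.p.*

An experiment that stops between the two time scales sees SS diverge while RR appears stable. This matches the first observation of Section 1, and the factor $L$ matches the second.

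The factor $B/3$ has a simple source. Dividing by the batch standard deviation adds to the $i$th output the cubic term $-\frac1{2B}z_i\sum_j(z_j^2-1)$. After the linear part is removed, the summand $j=i$ has variance 6 and each other summand has variance 2. SS memorizes with all the summands. RR can use only the first, which carries a share of about $3/B$. The deployed network is affine and retains none of them.

### 4.2 ReLU networks: SS diverges beyond a critical depth

Let $\chi=\pi/(\pi-1)\approx1.467$, so that $L_*=\lceil\log B/\log\chi\rceil$.

**Theorem 4.2.** *Let $\beta=0$ and $2\le L=o(B)$. Then $\alpha\to1$, $\kappa_{\rm SS}=\Theta(1)$, $\kappa_{\rm RR}=\Theta(\min\{1,(\chi/2)^{L-L_*}\})$, and*
$$1-o(1)\le\rho_{\rm RR}\le O(1),\qquad\rho_{\rm SS}=o(1)+\begin{cases}1-\Theta(\chi^{L-L_*}),&L\le L_*,\\ \Theta((\chi/2)^{L-L_*}),&L\ge L_*.\end{cases}$$
*Consequently there are $c,j_0,T_0$, depending only on $p$, such that the following hold w.h.p.*

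1. *Under RR, at every such depth, $\mathcal L_{\rm GD}(\Theta^k)=O(\tau_k^{-1+o(1)})$ for $1\le\tau_k\le B^c$.*
2. *Under SS with $L=L_*-j$ and fixed $j\ge j_0$, the limit curve decays with the smaller exponent $e=1-\Theta(\chi^{-j})$.*
3. *Under SS with $L\ge L_*+j_0$, we have $\mathcal L_{\rm GD}(\Theta^k)=\Theta(\log\tau_k)$ for $T_0\le\tau_k\le B^c$, and the GD risk later reaches $\Omega(B)$.*

The reason is that each ReLU layer multiplies the variance of the batch noise by $\chi$. Beyond depth $L_*$, the representation of an example is mostly determined by its batch, and SS stores its memory in features that deployment removes. RR is confined to the features that survive a change of batch, and these also survive deployment. Item 2 matches the third observation of Section 1. Item 3 shows that this slowdown turns into divergence after a bounded number of additional layers.

## 5 Conclusion

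In wide BN networks, the effect of shuffling on the GD risk is captured by a memory rate and a transfer ratio. Reshuffling always lowers the memory rate. Whether this prevents divergence depends on what the deployed network can recall. In linear networks it recalls nothing, and reshuffling gains a factor $B/3$ in time. In deep ReLU networks, reshuffling turns divergence into decay.

Our results are asymptotic and concern one family of distributions in the kernel regime. They do not give numerical predictions at practical widths. Natural next steps are feature learning, residual connections, and the behavior of RR in ReLU networks after time $B^c$.

## Appendix A. Structure of the limiting kernel

**Additional notation.** On $\mathbb R^n$ we use $\langle u,v\rangle_n=u^\top v/n$ and its norm $\|\cdot\|_n$. In Appendices A, B and D, the symbols $O$ and $o$ refer to $d\to\infty$ and may depend on all fixed quantities, and $\tilde O(x)$ means $O(xd^{o(1)})$. The scalar constants $c,C$ depend only on $p$ and may change from line to line. An event holds *with overwhelming probability* (w.o.p.) if it fails with probability smaller than every power of $1/d$. Polynomially many such events hold simultaneously.

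We use hypercontractivity (O'Donnell, 2014, Chapter 9) in two forms. A polynomial $Q$ of fixed degree $j$ in independent signs satisfies $\mathbb EQ^4\le9^j(\mathbb EQ^2)^2$, and w.o.p. it lies within $\tilde O(\sqrt{\operatorname{Var}Q})$ of its mean.

Let $G=X^\top X/d$, which has unit diagonal. W.o.p.,
$$G_{ij}=\tilde O(d^{-1/2})\ \ (i\ne j),\qquad(G\mathbf 1)_i=\tilde O(1),\qquad\|X\|_2\le(1+o(1))\sqrt n.\tag{A.1}$$
The last bound is Theorem 4.6.1 of Vershynin (2018). It gives $\|G\|_2=\tilde O(1)$.

For a partition $\pi$, let $P_\pi$ be the projection of $\mathbb R^n$ that subtracts batch means. Let $P_{\rm GD}$ subtract the global mean. Define $g_\pi\in\mathbb R^n$ on each batch $S$ by
$$g_S=\sqrt{d/B}\;PG_{SS}\mathbf 1.$$
Its entries are $\tilde O(1)$.

We now define the kernel, with $\epsilon=0$. Let $\phi_l^\pi$ apply $\phi_l$ to each batch of $\pi$, and let $\phi_l^{\rm GD}(z)=P_{\rm GD}\hat\sigma_l(\mathsf{BN}(z))$. When each of $\pi,\pi'$ is a partition or the symbol GD, set
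$$C^0_{\pi\pi'}=P_\pi GP_{\pi'},\qquad C^l_{\pi\pi'}=\mathbb E\,\phi_l^\pi(z)\phi_l^{\pi'}(z')^\top.$$
Here $(z,z')$ is centered Gaussian with covariance blocks $C^{l-1}_{\pi\pi}$, $C^{l-1}_{\pi\pi'}$, $C^{l-1}_{\pi'\pi'}$. For partitions $\pi,\pi'$, undoing the last normalization gives $K_{\pi\pi'}=C^L_{\pi\pi'}/\theta$ and $K_{{\rm GD},\pi}=C^L_{{\rm GD},\pi}/\sqrt\theta$.

**Proposition A.1.** *There is $b\ge0$, depending only on $B,L,\beta$, such that for independent uniform partitions $\pi,\pi'$, w.o.p.,*
$$\begin{aligned}K_{\pi\pi}&\approx\tfrac a\theta P_\pi GP_\pi+\tfrac bd\,g_\pi g_\pi^\top+\kappa_{\rm SS}P_\pi,\\K_{\pi\pi'}&\approx\tfrac a\theta P_\pi GP_{\pi'}+\tfrac bd\,g_\pi g_{\pi'}^\top+\kappa_{\rm RR}P_\pi P_{\pi'},\\K_{{\rm GD},\pi}&\approx P_{\rm GD}\big(\tfrac{a^\times}{\sqrt\theta}G+\kappa^\times I\big)P_\pi.\end{aligned}$$
*Each error $E$ satisfies $\|Er\|_n=\tilde O(d^{-1/6})$ for all $r\in[-1,1]^n$. Moreover $\|K_{\pi\pi}\|_2=\tilde O(1)$.*

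### A.1 Expansion of one layer

The *blocks* of a partition are its batches. Each carries the space $\mathbf 1^\perp$ and the map $\phi_l$. The blocks of GD are the singletons, with the space $\mathbb R$ and the map $\hat\sigma_l$.

Take two blocks with maps $\phi,\phi'$. Let $(z,z')$ be Gaussian with covariances $I+\Delta$ and $I+\Delta'$ and cross-covariance $\Xi$. The expectation $\mathbb E\phi(z)\phi'(z')^\top$ is smooth in the joint covariance wherever that is nondegenerate, because the Gaussian density is. If $\Delta,\Delta',\Xi=\tilde O(d^{-1/2})$, expanding the density in $\Xi$ gives
$$\mathbb E\phi(z)\phi'(z')^\top=\mu\mu'^\top+J\Xi J'^\top+Q(\Xi)+\tilde O(d^{-3/2}).\tag{A.2}$$
The terms are
$$\mu=\mathbb E\phi(z),\qquad J=\mathbb E[\phi(z)z^\top](I+\Delta)^{-1},\qquad Q(\Xi)_{ij}=\tfrac12\langle T_i,\Xi T_j'\Xi^\top\rangle_F,$$
where $T_i=\mathbb E[\phi(\xi)_i(\xi\xi^\top-I)]$ for a standard Gaussian $\xi$ on the space of the block.

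By symmetry, $J$ is within $\tilde O(d^{-1/2})$ of $c_{l,1}I$ for a batch, and of $\hat c_{l,1}$ for a singleton. For a batch, the traces of the $T_i$ are equal and sum to zero, so $\operatorname{tr}T_i=0$.

The next lemma controls the quadratic term.

**Lemma A.2.** *Let $S$ range over the blocks of a partition or of GD, and let $S'$ range over the batches of a partition. Fix symmetric matrices $T,T'$ with $\operatorname{tr}T'=0$. Put $U_S=X_STX_S^\top/d$ and $V_{S'}=X_{S'}T'X_{S'}^\top/d$. Then the matrix $N_{SS'}=\langle U_S,V_{S'}\rangle_F\mathbf 1[S\cap S'=\emptyset]$ has $\|N\|_2=\tilde O(d^{-1/4})$ w.o.p.*

*Proof.* Fix $S_1,S_2$ and condition on their examples. For $S'$ disjoint from both, $\langle U_{S_1},V_{S'}\rangle_F=d^{-1}\sum_{i,j\in S'}T'_{ij}x_i^\top U_{S_1}x_j$. This has mean zero because $\operatorname{tr}T'=0$, and terms with different sets $\{i,j\}$ are uncorrelated. Therefore
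$$\big|\mathbb E\langle U_{S_1},V_{S'}\rangle_F\langle U_{S_2},V_{S'}\rangle_F\big|\le O(d^{-2})\Big(|\langle U_{S_1},U_{S_2}\rangle_F|+\sum_j|(U_{S_1})_{jj}(U_{S_2})_{jj}|\Big).$$
The entries of $U_S$ are $O(1/d)$. So the bound is $O(d^{-2})$ if $S_1=S_2$, and by (A.1) it is $\tilde O(d^{-3})$ otherwise.

The entry $(NN^\top)_{S_1S_2}$ is a sum of at most $n$ independent such products. It is a polynomial of degree four, and its variance is $O(nd^{-4})$ by hypercontractivity. Hence w.o.p. the diagonal entries of $NN^\top$ are $\tilde O(d^{-1})$ and the others are $\tilde O(d^{-3/2})$. Summing each row gives $\|NN^\top\|_2=\tilde O(d^{-1/2})$. ∎

### A.2 Full-batch statistics

**Lemma A.3.** *Assume (A.1). For each $l$, the matrix $\Sigma=C^{l-1}_{\rm GD,GD}$ satisfies*
$$\Sigma\mathbf 1=0,\qquad\|\Sigma\|_2=\tilde O(1),\qquad\Sigma_{ii}=1+\tilde O(1/d),\qquad\Sigma_{ij}=\tilde O(d^{-1/2})\ \ (i\ne j).$$
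*For $z\sim N(0,\Sigma)$, the vectors $H=\phi_l^{\rm GD}(z)$ and $\bar H=P_{\rm GD}\hat\sigma_l(z)$ satisfy $\|\mathbb E(H-\bar H)(H-\bar H)^\top\|_2=\tilde O(1/d)$.*

*Proof.* For $l=1$ the four properties follow from (A.1). Assume them for $l$, and let $\tilde\Sigma=\mathbb E\hat\sigma_l(z)\hat\sigma_l(z)^\top$. By (A.2), entrywise,
$$\tilde\Sigma=\hat c_{l,1}^2\Sigma+(1-\hat c_{l,1}^2)I+\tilde O(1/d).$$
The norm and the row sums of $\tilde\Sigma$ are therefore $\tilde O(1)$. It follows that $\mathbb E\bar H\bar H^\top=\tilde\Sigma+\tilde O(1/d)$ entrywise.

Let $\varsigma=\|z\|_n$. We have $\mathbb E\varsigma^2=1+\tilde O(1/d)$, and $\varsigma$ is a $\sqrt{\|\Sigma\|_2/n}$-Lipschitz function of a standard Gaussian vector. So $\varsigma=1+\tilde O(d^{-1/2})$ w.o.p. The exceptional event is negligible in every expectation below, because $|H|=O(\sqrt n)$.

Since $z$ is centered and $\sigma_l$ is positively homogeneous, $H=\bar H/\varsigma$. For a unit vector $v$ this gives $\mathbb E\langle v,H-\bar H\rangle^2=\tilde O(1/d)$, which is the second claim. By Cauchy–Schwarz, $\mathbb EHH^\top$ is within $\tilde O(d^{-1/2})$ of $\mathbb E\bar H\bar H^\top$ in norm. This gives every property for $l+1$ except the one on the diagonal.

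For that one, note that $\bar H_i-\hat\sigma_l(z_i)$ has second moment $\mathbf 1^\top\tilde\Sigma\mathbf 1/n^2=\tilde O(1/d)$. Expanding $\varsigma^{-2}$ around one, we get
$$\mathbb EH_i^2-\mathbb E\bar H_i^2=\frac1n\sum_j\mathbb E\big[\hat\sigma_l(z_i)^2(1-z_j^2)\big]+\tilde O(1/d).$$
We have $\mathbb E[z_j^2\mid z_i]=\Sigma_{jj}+\Sigma_{ij}^2(z_i^2-\Sigma_{ii})/\Sigma_{ii}^2$. So each term with $j\ne i$ is $\tilde O(1/d)$, and the term $j=i$ is $O(1)$. ∎

### A.3 Proof of Proposition A.1

Let $\pi'$ be a partition, and let $\pi$ be the same partition, an independent one, or GD. We treat the cases in this order. Write $C^l=C^l_{\pi\pi'}$ and $g_{\rm GD}=0$.

**Single blocks.** For a batch $S$, the covariance at any layer is a smooth, permutation-equivariant function of $G_{SS}$ near $I$, and equals $P$ at $G_{SS}=I$. So it is $P+\tilde O(d^{-1/2})$.

The mean $\mu_S$ in (A.2) is also smooth and equivariant, and it vanishes at $I$. Every equivariant linear map from symmetric matrices $D$ with zero diagonal to $\mathbf 1^\perp$ is a multiple of $D\mapsto PD\mathbf 1$. Indeed, its $i$th coordinate must be a combination of $(D\mathbf 1)_i$ and $\mathbf 1^\top D\mathbf 1$. Thus, for a constant $m_l$,
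$$\mu_S=m_l\,g_S/\sqrt d+\tilde O(1/d).$$
For a singleton, Lemma A.3 gives $\mu=\tilde O(1/d)$.

**Disjoint blocks.** Let $\operatorname{Far}(\cdot)$ set to zero all entries whose two blocks intersect. It changes at most $B^2$ entries in each row and column. Let $\mathcal E$ be the class of matrices $E$ with
$$\max_{i,j}|E_{ij}|=\tilde O(d^{-1/2}),\qquad\|E\|_F=\tilde O(1),\qquad\|P_\pi E\|_2=\tilde O(d^{-1/4}).$$
This class is closed under addition and under $\operatorname{Far}$. It contains every matrix of spectral norm $\tilde O(d^{-1/2})$, and in particular every matrix with entries $\tilde O(d^{-3/2})$. We prove by induction that
$$\operatorname{Far}\big(C^l-a_lC^0-\tfrac{b_l}d\,g_\pi g_{\pi'}^\top\big)\in\mathcal E.\tag{A.3}$$
Here $a_l$ is the product of the first $l$ factors of $a$, or of $a^\times$ if $\pi=\rm GD$. Also $b_0=0$ and $b_l=c_{l,1}^2b_{l-1}+m_l^2$.

Assume (A.3) for $l-1$. Then $\operatorname{Far}(C^{l-1})$ has entries $\tilde O(d^{-1/2})$ and norm $\tilde O(1)$. It differs from $a_{l-1}\operatorname{Far}(C^0)$ by $\tilde O(1)$ in Frobenius norm. Let $\tilde C$ be the matrix of the blockwise expectations $\mathbb E\phi(z)\phi'(z')^\top$. We apply (A.2) to all disjoint pairs and consider its terms in turn.

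- The mean terms give $\frac{m_l^2}d\operatorname{Far}(g_\pi g_{\pi'}^\top)$, up to entries $\tilde O(d^{-3/2})$.
- The linear terms give $\frac{a_l}{a_{l-1}}\operatorname{Far}(C^{l-1})$, up to norm $\tilde O(d^{-1/2})$, because the matrices $J$ act block-diagonally.
- In the quadratic terms, we replace $C^{l-1}$ by $a_{l-1}C^0$ at a Frobenius cost $\tilde O(d^{-1/2})$. If $\pi=\rm GD$, we then replace $C^0$ by $GP_{\pi'}$ at the same cost, using (A.1). For fixed positions within the blocks, what remains is a multiple of the matrix in Lemma A.2. Its entries are $\tilde O(1/d)$, so it lies in $\mathcal E$.
- The remainders lie in $\mathcal E$.

Thus (A.3) holds with $\tilde C$ in place of $C^l$, and $\|\tilde C\|_2=\tilde O(1)$. If $\pi$ is a partition, then $C^l=\tilde C$ and the step is complete. In particular $\|C^l_{\pi'\pi'}\|_2=\tilde O(1)$.

If $\pi=\rm GD$, this last bound, Lemma A.3 and Cauchy–Schwarz give $\|C^l-P_{\rm GD}\tilde C\|_2=\tilde O(d^{-1/2})$. Also $\tilde C-P_{\rm GD}\tilde C=\mathbf 1v^\top$ with $|v|\le\|\tilde C\|_2/\sqrt n$, and this matrix lies in $\mathcal E$ because $P_{\rm GD}\mathbf 1=0$. So $C^l-\tilde C\in\mathcal E$, and (A.3) follows.

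**Intersecting blocks.** Suppose that two batches share exactly one example, whose unit directions in them are $\omega$ and $\omega'$. Their block of $C^0$ is $\theta\omega\omega'^\top+\tilde O(d^{-1/2})$, and $\theta\omega\omega'^\top$ is their block of $P_\pi P_{\pi'}$.

Let $z,z'$ be standard with cross-covariance $x\omega\omega'^\top$. Their components orthogonal to $\omega$ and $\omega'$ are independent of everything else. Permuting the other $B-1$ examples shows that $\mathbb E[\phi_l(z)\mid\langle\omega,z\rangle=t]=\psi_l(t)\omega$. The Hermite expansion then gives
$$\mathbb E\phi_l(z)\phi_l(z')^\top=F_l(x)\,\omega\omega'^\top.$$
Since $|F_l(x)|\le|x|<1$, the joint covariance stays nondegenerate, and errors of size $\tilde O(d^{-1/2})$ keep that size. So the block of $C^L-aC^0$ is that of $(q/\theta-a)P_\pi P_{\pi'}$, up to $\tilde O(d^{-1/2})$.

For a singleton inside a batch, the same argument starts from $\sqrt\theta\,\omega'^\top$ and uses $F_l^\times$, together with $C^l-\tilde C\in\mathcal E$. It shows that the block of $C^L-a^\times C^0$ is that of $(q^\times/\sqrt\theta-a^\times)P_{\pi'}$, with the same error. For two identical batches, the block of $C^L-aC^0$ is $(1-a)P+\tilde O(d^{-1/2})$. All these errors together have norm $\tilde O(d^{-1/2})$.

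It remains to treat batches of independent partitions that share two or more examples. The number of pairs of examples that share a batch in both partitions has mean at most $B^2$. A transposition changes it by at most $2B$. By Azuma's inequality it is at most $n^{2/3}$ w.o.p. These blocks have bounded entries, so they contribute $O(n^{-1/6})$ to $\|Er\|_n$.

Finally we add the disjoint and intersecting parts, use $C^L=P_\pi C^L$, and divide by $\theta$ or $\sqrt\theta$. This proves the proposition with $b=b_L/\theta$. ∎

## Appendix B. Reduction of shuffling SGD

Fix $T$, independent of $d$. We consider the $O(1/\eta)$ epochs with $\tau_k\le T$, and all error terms are uniform over them. For logits $f$, the residual is $r(f)_i=y_i|\ell'(y_if_i)|\in[-1,1]$.

**Lemma B.1 (Kernel regime).** *Let $S_t$ be the batch used at step $t$, and $r^{(t)}$ its residual at that step. For suitable $\gamma_1,\gamma_2$, w.h.p., the logits at step $t$ on $S\in\{S_t,[n]\}$ equal $\eta\sum_{t'<t}K(S,S_{t'})r^{(t')}+o(1)$ entrywise. Here $K(S,S')$ is the corresponding submatrix of the kernels in Appendix A.*

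*Proof.* There are $t_{\max}=O(n/\eta)$ steps.

*Initialization.* Let $\delta_l$ be the largest entrywise difference between the centered Gram matrix of $H_l(S)/\sqrt h$ and $H_l(S')/\sqrt h$ and its limit. This limit is $C^l$ with the normalizing constants undone, which does not affect the next BN layer when $\epsilon=0$. The maximum is over the batches used and $[n]$. Set $\delta_0=0$.

Given layer $l-1$, the centered pre-activations of the $h$ neurons are i.i.d. Gaussian, and the activations are bounded by $\sqrt n$. By Hoeffding's inequality, the Gram matrix is w.o.p. within $n^{O(1)}h^{-1/2}$ of its conditional mean.

We couple the actual Gaussian vector $\tilde z$ with the limiting one $z$, using $\|\Sigma^{1/2}-\tilde\Sigma^{1/2}\|_2\le\|\Sigma-\tilde\Sigma\|_2^{1/2}$. On each batch,
$$|\mathsf{BN}_\epsilon(\tilde z)-\mathsf{BN}_0(z)|\le2\sqrt n\,\min\Big\{1,\frac{|\tilde z-z|+\sqrt{n\epsilon}}{|z|}\Big\}.$$
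By Appendix A, the coordinates of $z$ have variance at least $1/2$, so $\mathbb P(|z|\le x)\le2x$. Taking $x=(\delta_{l-1}+\epsilon)^{1/4}$ gives
$$\delta_l\le n^{O(1)}\big((\delta_{l-1}+\epsilon)^{1/4}+h^{-1/2}\big),$$
with an absolute exponent of $n$. Hence $\delta_L=o(1/t_{\max})$ for large $\gamma_1,\gamma_2$.

*Training.* Consider the unit Frobenius ball around the initial hidden parameters. In it, w.o.p., $\|A_l\|_2\le4$ for $l\ge2$, $\|\Gamma_l\|_2\le2$ and $\|H_l\|_F\le2\sqrt{hn}$. The map $\mathsf{BN}$ is $\epsilon^{-1/2}$-Lipschitz. So $H_L/\sqrt h$ is $\Lambda$-Lipschitz in the hidden parameters, where $\Lambda=(n/\epsilon)^{O(L)}$ does not depend on $h$. The backpropagated Jacobians obey the same bound.

While the iterates stay in the ball, $|W|=O(t_{\max}/\sqrt h)$, and each hidden gradient has norm $O(t_{\max}\Lambda)$. The hidden parameters therefore move by $O(t_{\max}^2\Lambda/h)$ in total. For large $\gamma_2$ they never leave the ball, and the Gram matrices change by $o(1/t_{\max})$. The lemma follows because $W^\top=\frac\eta h\sum_{t'<t}H_L(S_{t'})r^{(t')}$, with each term evaluated at its own step. ∎

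Let $f_k\in\mathbb R^n$ collect the logits recorded in epoch $k$, and let $r_k=r(f_k)$. Let $f_k^{\rm GD}$ be the full-batch logits of $\Theta^k$. Write $P_k=P_{\pi_k}$ and $g_k=g_{\pi_k}$, and put
$$Z_k=[\,P_kX^\top\ \ g_k\,],\qquad D=\operatorname{diag}\big(\tfrac a\theta I_d,\ b\big).$$
If $b=0$, we drop the last coordinate. Starting from zero, define
$$\mathbf v_{k+1}=\mathbf v_k+\frac\eta dDZ_k^\top r_k,\qquad\mathbf u_{k+1}=\mathbf u_k+\kappa\eta P_kr_k,\tag{B.1}$$
and let $\mathbf w_k$ consist of the first $d$ coordinates of $\mathbf v_k$.

**Proposition B.2.** *W.h.p., with errors measured in $\|\cdot\|_n$,*
$$f_k=Z_k\mathbf v_k+P_k\mathbf u_k+o(1),\qquad f_k^{\rm GD}=P_{\rm GD}\big(\alpha X^\top\mathbf w_k+\rho\,\mathbf u_k\big)+o(1).$$

*Proof.* Insert Proposition A.1 into Lemma B.1. Each earlier epoch contributes an error $\eta\tilde O(d^{-1/6})$. The current epoch contributes $\eta$ times a block-triangular part of $K_{\pi_k\pi_k}$, applied to $r_k$. Splitting the triangle dyadically bounds its norm by $O(\log n)\|K_{\pi_k\pi_k}\|_2$. So this contribution is $\eta\tilde O(1)=o(1)$. ∎

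**Lemma B.3.** *W.h.p., $|X\mathbf 1/n|=o(1)$, and the following hold for all $k$.*

*(a) For all $v$, $\ c|v|\le\|Z_kv\|_1/n\le\|Z_kv\|_n\le2|v|$.*

*(b) For all $w$, $\ \frac1n\sum_i(-y_i\langle x_i,w\rangle)_+\ge c|w|$.*

*(c) For every $\varphi:\{\pm1\}^s\to[-1,1]$, the vector $\xi_i=y_i\varphi(\zeta_i)$ satisfies $\|(I-P_k)\xi\|_n\le CB^{-1/2}$. Moreover $\langle\mathbf 1,\xi\rangle_n$, $\langle g_k,\xi\rangle_n$ and $|X\xi/n-\mathbb E[\varphi(\zeta)\zeta]|$ are $o(1)$, where vectors in $\mathbb R^s$ are padded with zeros.*

*Proof.* The $n/B$ batches of a given partition are i.i.d. An average over them of variables with bounded moments of every order is within $n^{-1/3}$ of its mean w.o.p.

An entry of $g_k$ is a homogeneous multilinear polynomial of degree two, with variance $(B-1)(B-2)/B^2\in[1/2,1]$. With (A.1), this gives the upper bound in (a).

For the lower bound, $(Z_kv)_i$ has degree at most two and second moment at least $|v|^2/2$. Hypercontractivity and the Paley–Zygmund inequality give $\mathbb P(|(Z_kv)_i|\ge|v|/2)\ge1/324$. These events form a class of VC dimension $O(d)=o(n/B)$. We apply the VC inequality to the rows in each fixed position of the batches. It shows that w.o.p., for every $v$, at least a fraction $1/648$ of the rows satisfy the event. Part (b) follows in the same way, because given $x$ each label has probability at least $\min p>0$.

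For (c), it suffices to treat the $2^s$ indicator functions. The map $(x,y)\mapsto(-x,-y)$ preserves the law of the data, fixes $g_k$ and negates $\xi$. So both inner products have mean zero, and each squared batch mean of $\xi$ has expectation at most $1/B$. The first $s$ coordinates of $X\xi/n$ converge by the law of large numbers. The remaining ones have expected squared norm at most $d/n\to0$, as does $X\mathbf 1/n$. ∎

## Appendix C. Proof of Proposition 3.1

Since $\zeta$ has full support, the objective that defines $w_\tau$ is coercive and has a positive definite Hessian. Its minimizer is a smooth function of $u$. As $0\le\partial_\tau u\le1$, the solution is unique and global.

Pairing $\zeta$ with $-\zeta$ shows that the objective that defines $w^*$ is coercive and strictly convex. Its gradient at zero is $-2\mathbb E\zeta\ne0$, so $M>0$.

**(a)** Put $m=\langle w_\tau,\zeta\rangle+u_\tau(\zeta)$ and $R=\mathcal R_{1,1}$, and let $\|\cdot\|$ be the $L^2$ norm in $\zeta$. Optimality of $w_\tau$ gives
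$$\mathbb E[\ell'(m)\zeta]=0,\qquad R'=-\|\ell'(m)\|^2.\tag{C.1}$$
So $R\le\log2$. The support is finite, so all margins $m$ are bounded below. It follows that $|\ell'(m)|=\Theta(\ell(m))$ and $R'=-\Theta(R^2)$, which gives $R=\Theta(1/(1+\tau))$.

Integrating $\partial_\tau u=O(R)$ bounds $u_\tau$. The lower bound on $m$, at the point $\zeta$ where $\langle w_\tau,\zeta\rangle=-\|w_\tau\|_1$, then bounds $w_\tau$. We also get $m\ge\log\tau-O(1)$ for every $\zeta$.

**(b)** By (C.1) and the inequality $\langle w^*,\zeta\rangle+u^*\ge1$,
$$\mathbb E|\ell'(m)|\le\mathbb E\big[|\ell'(m)|u^*\big]\le\|\ell'(m)\|\,\|u^*\|.$$
All margins tend to infinity, so $\mathbb E|\ell'(m)|=(1-o(1))R$. Hence
$$\Big(\log\frac1R\Big)'=\frac{\|\ell'(m)\|^2}R\ge(1-o(1))\frac{\|\partial_\tau u\|}{\|u^*\|}.$$
Integrating gives $\|u_\tau\|\le(1+o(1))\|u^*\|\log\tau$. Every limit point $(w,u)$ of $(w_\tau,u_\tau)/\log\tau$ therefore satisfies $u\ge(1-\langle w,\zeta\rangle)_+$ and $\|u\|\le\|u^*\|$. By uniqueness of $w^*$, it equals $(w^*,u^*)$.

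**(c)** For $\rho\le\alpha$, the function $t\mapsto\alpha t+\rho(1-t)_+$ is nondecreasing. The smallest value of $\langle w^*,\zeta\rangle$ is $-M$. By (b), the smallest value of $\alpha\langle w_\tau,\zeta\rangle+\rho u_\tau(\zeta)$ is $(e+o(1))\log\tau$, uniformly over bounded $(\alpha,\rho)$. Both claims follow. ∎

## Appendix D. Proofs of the main results

We work on the events of Appendix B. Note that $\eta n/d\to0$ and $d/n\to0$. Write $|v|_{D^{-1}}^2=v^\top D^{-1}v$.

### D.1 Proof of Theorem 3.2

Put $\delta=B^{-1/2}$ and $\lambda=B^{-1/30}$. By Proposition 3.1(a), we can choose $T=B^c$ with a small $c\le1/30$, and $B_0$ large, so that for all $\tau\le T+1$ and all $\zeta$,
$$\ell''\big(\langle w_\tau,\zeta\rangle+u_\tau(\zeta)\big)\ge\lambda,\qquad\|w_\tau\|_1+u_\tau(\zeta)\le1/\lambda.$$

**The reference trajectory.** Let $\bar v_k$ be $w_{\tau_k}$ padded with zeros. Put
$$(\bar u_k)_i=y_iu_{\tau_k}(\zeta_i),\qquad(\bar f_k)_i=y_i\langle w_{\tau_k},\zeta_i\rangle+(\bar u_k)_i,\qquad\bar r_k=r(\bar f_k).$$
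Let $\Delta$ denote an actual quantity minus its reference. We have $Z_k\bar v_k+P_k\bar u_k=P_k\bar f_k$. So (B.1), Proposition B.2 and Lemma B.3(c) give
$$\begin{aligned}\Delta f_k&=Z_k\Delta v_k+P_k\Delta u_k+e_k,&\|e_k\|_n&\le C\delta/\lambda,\\\Delta u_{k+1}&=\Delta u_k+\kappa\eta\,(P_k\Delta r_k+e_k'),&\|e_k'\|_n&\le C\delta,\\\Delta v_{k+1}&=\Delta v_k+\tfrac{\eta n}dD\,\big(\tfrac1nZ_k^\top\Delta r_k+e_k''\big),&|e_k''|&\le C\delta.\end{aligned}$$
To check the last bound, note that $X\bar r_k/n=o(1)$ by (C.1), that $|X(I-P_k)\bar r_k/n|\le C\delta$, and that $\langle g_k,\bar r_k\rangle_n=o(1)$. The motion of $\bar v_k$ contributes $O(d/n)=o(1)$.

We need two forms of monotonicity. Let $\Psi(t)=t^2/(1+t)$, which is convex and increasing for $t\ge0$. We have $\ell''\le1/4$ and $\ell''(m+t)\ge e^{-|t|}\ell''(m)$. With Jensen's inequality, for every $\xi\in\mathbb R^n$,
$$-\langle r(\bar f_k+\xi)-\bar r_k,\xi\rangle_n\ge\max\big\{4\|r(\bar f_k+\xi)-\bar r_k\|_n^2,\ \lambda\Psi(\|\xi\|_1/n)\big\}.\tag{D.1}$$

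**The slow variables.** Let $V_k=\|\Delta u_k\|_n^2+\frac{\kappa d}n|\Delta v_k|_{D^{-1}}^2$, so that $V_0=o(1)$. Residuals are bounded, so expanding the squares gives
$$\frac{V_{k+1}-V_k}{2\kappa\eta}=\langle\Delta r_k,\Delta f_k-e_k\rangle_n+\langle e_k',\Delta u_k\rangle_n+\langle e_k'',\Delta v_k\rangle+o(1).$$
Let $N=\|\Delta f_k\|_1/n$. By (D.1) and Young's inequality, the first term is at most $-\lambda\Psi(N)/2+\|e_k\|_n^2/8$. By Lemma B.3(a), $|\Delta v_k|\le C(N+\|\Delta u_k\|_n+\|e_k\|_n)$. Since $\delta/\lambda$ is small, $C\delta N-\lambda\Psi(N)/2\le C'\delta^2/\lambda$ for every $N\ge0$. Therefore
$$V_{k+1}-V_k\le C\kappa\eta\big(\delta\sqrt{V_k}+\delta^2/\lambda^2\big).$$
Summing and using $T\le1/\lambda$, we obtain $\|\Delta u_k\|_n\le C\delta/\lambda^2$ whenever $\tau_k\le T$.

**The fast variables.** The coordinates of $v$ form at most two groups, on each of which $D$ is constant. Let $I$ be one group or the union of both. Suppose that, from some epoch on,
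$$\|\Delta f_k-Z_k^I\Delta v_k^I\|_n\le\delta',$$
where $\delta'\ge\delta$ and $\delta'/\lambda$ is small. Put $U_k=|\Delta v_k^I|_{D^{-1}}^2$. By (D.1), Lemma B.3(a) and the Lipschitz continuity of $r$,
$$U_{k+1}-U_k\le\frac{2\eta n}d\Big(-\lambda\Psi(c|\Delta v_k^I|)+C\delta'|\Delta v_k^I|+o(1)\Big).$$
The bracket is bounded above. When $|\Delta v_k^I|\ge C'\delta'/\lambda$, it is below a negative number that does not depend on $d$. So after $O(d/(\eta n))=o(1/\eta)$ further epochs, $U_k$ stays below $(C'\delta'/\lambda)^2/\min_{j\in I}D_{jj}+o(1)$. From then on, the group in $I$ with the smaller value of $D$ has error at most $2C'\delta'/\lambda$.

We apply this first to all coordinates, with $\delta'=C\delta/\lambda^2$. It bounds the error of one group by $C\delta/\lambda^3$. We apply it again to the other group, if there is one, with $\delta'=C\delta/\lambda^3$. Both waiting times are $o(1)$ in the time $\tau$. Thus, for $1\le\tau_k\le T$,
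$$|\Delta v_k|+\|\Delta u_k\|_n+\|\Delta f_k\|_n\le C\delta/\lambda^4=CB^{-11/30}.$$

**Conclusion.** By Proposition B.2 and Lemma B.3(c), $f_k^{\rm GD}$ is within $C(\alpha+|\rho|)B^{-11/30}+o(1)$ of the vector with entries $y_i\big(\alpha\langle w_{\tau_k},\zeta_i\rangle+\rho u_{\tau_k}(\zeta_i)\big)$. The loss is 1-Lipschitz, and the empirical law of the $\zeta_i$ converges. Since $11/30>1/3$, both bounds follow for large $B_0$. ∎

### D.2 Proof of Theorem 3.3

Put $\Lambda=\log T$. Let $\delta>0$ be a small constant depending on $p$; the constants $C$ below do not depend on it. We prove the theorem with $c=\delta^2/2$ and with $T_0$ large in terms of $\delta$. Suppose, for a contradiction, that $\mathcal L_{\rm GD}(\Theta^k)\le\delta\alpha\Lambda$ whenever $\tau_k\le T$.

**A comparator inequality.** Call a batch unbalanced if its mean label exceeds $\delta$ in absolute value. By Hoeffding's inequality, w.h.p. the fraction of unbalanced batches in every epoch is at most $3e^{-\delta^2B/2}\le3/T$. In particular $\|(I-P_k)y\|_n\le2\delta$. The numbers $y_i(P_ky)_i$ are always nonnegative, and they are at least $1-\delta$ on balanced batches.

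For $\lambda\ge0$, let $V_k(\lambda)=\|\mathbf u_k-\lambda y\|_n^2+\frac{\kappa d}n|\mathbf v_k|_{D^{-1}}^2$. By (B.1), Proposition B.2 and the convexity of $\ell$,
$$\frac{V_{k+1}(\lambda)-V_k(\lambda)}{2\kappa\eta}=\langle r_k,f_k-\lambda P_ky\rangle_n+o(1)\le e^{-(1-\delta)\lambda}+\frac3T-\mathcal L_k.\tag{D.2}$$
Fix $\tau\in[T^\delta,T]$ and sum (D.2) with $\lambda=\log\tau/(1-\delta)$. This has two consequences. First, $\|\mathbf u_k\|_n\le C\Lambda$ whenever $\tau_k\le\tau$. Second, some epoch $j$ with $\tau_j\le\tau$ has $\mathcal L_j\le C\Lambda^2/\tau\le1$.

**The linear part is small.** We have $\ell(t)\ge(-t)_+$ and $|\rho|\le\delta\alpha$. So Proposition B.2, Lemma B.3 and our supposition give $|\mathbf w_k|\le C\delta\Lambda$ whenever $\tau_k\le T$.

**The memory carries the margin.** Let $\mu_k=\langle y,\mathbf u_k\rangle_n$. It starts at zero and is nondecreasing, since $\langle P_ky,r_k\rangle_n\ge0$. At the epoch $j$ found above, Jensen's inequality gives $\langle y,f_j\rangle_n\ge\log\tau-C\log\Lambda$. On the other hand, by Lemma B.3,
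$$\langle y,f_j\rangle_n\le\mu_j+C\delta\Lambda+o(1)(1+|\mathbf v_j|).$$
The vector $\mathbf v_j$ is bounded as $d\to\infty$. Indeed, $|t|\le t+2\ell(t)$ and Lemma B.3(a) give $|\mathbf v_j|\le C(\langle y,f_j\rangle_n+2\mathcal L_j+\|\mathbf u_j\|_n)+o(1)$, and we can insert the previous display.

Hence $\mu_j\ge\log\tau-C\delta\Lambda$. Put $\lambda_k=\log(1+\tau_k)/(1-\delta)$. By monotonicity,
$$\mu_k\ge\lambda_k-C\delta\Lambda\qquad\text{whenever }\tau_k\le T,$$
the case $\tau_k<T^\delta$ being trivial.

**The memory is nearly uniform.** We now let the comparator move. We have
$$V_{k+1}(\lambda_{k+1})-V_{k+1}(\lambda_k)=(\lambda_{k+1}-\lambda_k)(\lambda_{k+1}+\lambda_k-2\mu_{k+1})\le C\delta\Lambda(\lambda_{k+1}-\lambda_k).$$
Add (D.2) with $\lambda=\lambda_k$, and sum up to the last epoch $K$ with $\tau_K\le T$. This gives
$$\|\mathbf u_K-\lambda_Ky\|_n^2\le C\Lambda+C\delta\Lambda^2\le C\delta\Lambda^2.$$
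By (A.1) and Lemma B.3(c), it follows that $|X\mathbf u_K/n|\ge\Lambda(|\mathbb E\zeta|-C\sqrt\delta)-o(1)$. For small $\delta$ this is bounded away from zero. But (B.1) gives $X\mathbf u_K/n=\frac{\kappa\theta d}{an}\mathbf w_K=o(1)$, a contradiction. ∎

## Appendix E. Calculations for linear and ReLU networks

The asymptotic notation now refers to $B\to\infty$, and $\|\cdot\|$ is the Gaussian $L^2$ norm. Let $m=B-1$ and $z=t\omega+z^\perp$. Then $N=|z^\perp|^2$ is chi-squared with $m-1$ degrees of freedom and is independent of $t$. For fixed $j$ we have $\mathbb EN^{-j}=m^{-j}(1+O(1/m))$.

With $R=\sqrt{t^2+N}$, the vector $v=\mathsf{BN}(z)$ has coordinates
$$v_1=\frac{\sqrt m\,t}R,\qquad v_i=-\frac{v_1}m+\frac{\sqrt B\,z_i^\perp}R\quad(i\ge2).$$
For an activation $\sigma$, the definition of $\psi$ reads
$$\psi=\frac{\mathbb E[Y\mid t]}{\|Y\|},\qquad Y=\sigma(v_1)-\frac1m\sum_{i\ge2}\sigma(v_i).$$

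### E.1 Proof of Theorem 4.1

For the identity, $Y=v_1B/m$ and $\mathbb Ev_1^2=1$, so $\psi(t)=\mathbb E[v_1\mid t]$. By rotational symmetry,
$$c_1=\sqrt m\,\mathbb E[t^2/R]=\mathbb ER/\sqrt m=1-\frac1{4m}+O(m^{-2}).$$
Also $v_1=t\sqrt{m/N}\,\big(1-\frac{t^2}{2N}+O(t^4/N^2)\big)$. Taking the conditional expectation gives $\psi=c_1t-\frac{t^3-3t}{2m}+O(m^{-2})$ in $L^2$. Since $\|t^3-3t\|^2=6$, for $x\in[0,1]$ we get
$$F(x)=c_1^2x+\frac3{2m^2}x^3+O(x/m^3),\qquad F^\times(x)=c_1x.\tag{E.1}$$

Thus $q^\times=\sqrt\theta\,a^\times$, and $\rho=0$. Next, $a=c_1^{2L}=1-(1+o(1))\frac L{2B}$. This gives $\kappa_{\rm SS}$, and $\alpha=\sqrt\theta\,c_1^{-L}\to1$.

The first $L$ iterates $x_l$ of $F$ from $x_0=\theta$ lie in $[\theta a,1]$, so they are $1-o(1)$. Hence
$$\frac q{\theta a}=\prod_{l<L}\frac{F(x_l)}{c_1^2x_l}=1+(1+o(1))\frac{3L}{2B^2},$$
which gives $\kappa_{\rm RR}$. The remaining claims follow from Theorems 3.2 and 3.3 and Proposition 3.1(c). ∎

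### E.2 Proof of Theorem 4.2

From here on, $\psi,\hat\sigma,c_j,\hat c_j,F,F^\times$ refer to a ReLU layer, and $C$ is an absolute constant.

**Lemma E.1.** *We have $\sum_jj(c_j-\hat c_j)^2=\|\psi'-\hat\sigma'\|^2=O(B^{-2})$.*

*Proof.* The derivative $\partial_tv_1=\sqrt m\,N/R^3$ has conditional mean $1+O((1+t^2)/m)$, and $v_1$ has the sign of $t$. Also
$$\frac1m\sum_{i\ge2}|\partial_tv_i|\le\frac1{\sqrt{mN}}+\frac{2|t|}N.$$
So $\frac d{dt}\mathbb E[Y\mid t]=\sigma'(t)+O((1+t^2)/m)$. Since $\mathbb EY=0$, the Gaussian Poincaré inequality gives $\|\mathbb E[Y\mid t]\|^2=\operatorname{Var}\sigma+O(1/m)$.

The gradient of $Y$ in $z^\perp$ has norm at most $\sqrt m|t|/N+2/\sqrt N$. The same inequality therefore gives $\mathbb E\operatorname{Var}(Y\mid t)=O(1/m)$. Hence $\|Y\|^2=\operatorname{Var}\sigma+O(1/m)$, and the lemma follows. ∎

Let $F_\infty(x)=\sum_j\hat c_j^2x^j$, so that $F_\infty(1)=1$. The Gaussian orthant probability gives
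$$F_\infty'(x)=\frac\chi2\Big(1+\frac2\pi\arcsin x\Big).$$
In particular $\hat c_1^2=\chi/2$. By Lemma E.1 and Cauchy–Schwarz, the derivatives of $F$ and $F^\times$ are within $C/B$ of $F_\infty'$ on $[0,1]$. Both maps are therefore increasing there. They vanish at zero and are at most $x$.

**The two orbits.** Let $x_l$ be the orbit of $\theta$ under $F$, and $x_l^\times$ the orbit of $\sqrt\theta$ under $F^\times$. Put $N_l=\chi^{l-L_*}$ for $l\le L_*$, and $N_l=(\chi/2)^{l-L_*}$ for $l\ge L_*$. We claim that
$$1-x_l=\Theta(N_l)\text{ and }x_l=\Theta(1)\quad(l\le L_*),\qquad x_l=\Theta(N_l)\quad(L_*\le l\le B).\tag{E.2}$$
The proof below applies without change to $x_l^\times$.

The gap $\delta_l=1-x_l$ starts in $[\frac1{2B},\frac1B]$. Using $F(1)\le1$ for the lower bound,
$$\big(\chi-C\sqrt{\delta_l}-C/B\big)\delta_l\le\delta_{l+1}\le\chi\delta_l+C/B.$$
Until it exceeds a small absolute constant, the gap grows geometrically. So $\sum\sqrt{\delta_l}=O(1)$ over that range, and $\delta_l=\Theta(\chi^l/B)$. The crossing occurs at $l=L_*+O(1)$, where $x_l$ is bounded away from 0 and 1.

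Afterwards, $x_{l+1}/x_l$ is bounded away from one and equals $\frac\chi2(1+O(x_l)+O(1/B))$. So $\sum x_l=O(1)$ over this second range, and (E.2) follows.

**Comparing the orbits.** We have
$$F^\times(1)-F(1)=\tfrac12\big(1-\|\psi\|^2-\|\psi-\hat\sigma\|^2\big)\ge-C/B^2.$$
Integrating the derivative bound from either endpoint gives $F(x)-F^\times(x)\le\frac CB\min\{x,1-x\}$ for $0\le x\le\theta$. So $e_l=(x_l-x_l^\times)_+$ satisfies $e_0=0$ and
$$e_{l+1}\le\big(F_\infty'(x_l)+C/B\big)e_l+CN_l/B.$$
The ratio $F_\infty'(x_l)N_l/N_{l+1}$ is at most 1 for $l<L_*$, and at most $1+x_l$ for $l\ge L_*$. Hence $e_l\le CN_l\,l/B$ for $l\le B$. With (E.2), this gives $x_{L-1}^\times\ge(1-o(1))x_{L-1}$.

**The constants.** By (E.1), the last layer multiplies each orbit by $1+O(1/B)$. So $q^\times\ge(1-o(1))q$, and both $q$ and $q^\times$ are $\Theta(\min\{1,(\chi/2)^{L-L_*}\})$.

By Lemma E.1, both $a$ and $a^\times$ equal $(1+o(1))(\chi/2)^{L-1}$. This gives $\alpha\to1$ and $\kappa_{\rm SS}=\Theta(1)$. Moreover
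$$\frac q{\theta a}\ge\frac{F(\theta)}{c_1^2\theta}\to\frac2\chi>\frac43,$$
so $q-\theta a\ge q/4$ for large $B$. The estimates of $\kappa_{\rm RR}$, $\rho_{\rm RR}$ and $\rho_{\rm SS}$ now follow from (E.2) and the identities
$$\kappa_{\rm RR}=\frac{q-\theta a}{\theta^2},\qquad\rho_{\rm RR}=\theta\,\frac{q^\times-\sqrt\theta\,a^\times}{q-\theta a},\qquad\rho_{\rm SS}=\frac{q^\times-\sqrt\theta\,a^\times}{1-a}=1-\frac{1-q^\times}{1-a}+o(1).$$

**The three consequences.** Under RR, Appendix C gives
$$\alpha\langle w_\tau,\zeta\rangle+\rho u_\tau=\alpha(\langle w_\tau,\zeta\rangle+u_\tau)+(\rho-\alpha)u_\tau\ge(1-o(1))\log\tau-O(1).$$
Item 1 follows from Theorem 3.2, since $B^{-1/3}\le1/\tau_k$ in the stated range. Item 2 follows from Proposition 3.1(c), because $e=1-(1+M)(1-\rho_{\rm SS})+o(1)$. For item 3, choose $j_0$ so large that $|\rho_{\rm SS}|/\alpha$ is below both $M/(2+2M)$ and the constant of Theorem 3.3. Then apply Proposition 3.1(c) and Theorems 3.2 and 3.3. ∎
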